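# Global Synchronization of Heterogeneous Pulse-Coupled Oscillators under Rate-Limited Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies networks of $N$ pulse-coupled oscillators (PCOs) with different natural frequencies. All pulses are identical and anonymous. Each normal oscillator has at most $f$ Byzantine in-neighbors, which may fire at will subject to a minimum spacing $\varepsilon$, however small. Suppose that pulses are timed exactly, and that $f$, $\varepsilon$, and bounds on the in-degrees and the frequency ratio are known. We prove that, if the normal nodes form an $(f+1)$-robust graph, they can synchronize almost surely in phase and frequency, from arbitrary phases and for any frequency ratio. Their frequencies never leave the range of their natural frequencies, and no local protocol with this safety guarantee works under a weaker graph condition.

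Two randomized algorithms are given. The first uses a bound on $N$ and unbounded clock values. Its time constant is linear in that bound and exponential only in $f$. The second has bounded state, needs no bound on $N$, and also synchronizes the pulses, but comes with no polynomial time bound. Finally, if the adversary can delay pulses by a fixed amount $u\le\varepsilon\le 1/10$, we show that every self-stabilizing protocol on the complete graph needs time exponential in $f^2/N$.

## I. Introduction

Pulse coupling [2] lets a network keep common time with signals that carry neither content nor a sender's name. The same economy makes it hard to defend, since a single attacker can pass for many neighbors by firing often.

For oscillators with a common frequency, several defenses are known. The protocols in [3], [4] tolerate stealthy attackers, which fire about as rarely as normal nodes. Wang and Wang [5] allow arbitrary initial phases and attackers limited only by a minimum pulse spacing. They require degrees above $\lfloor 2N/3\rfloor$ and a common starting instant.

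Yan and Ishii [1] initiated the study of attacks on heterogeneous PCOs. They adapt the mean-subsequence reduced (MSR) algorithm to $(2f+1)$-robust graphs, and show that the normal nodes either synchronize or detect an attack. Their initial phases must lie in a half circle, and their initial frequency spread must be exponentially small in the network size. Frequencies are sent in packets, or are inferred from two pulses that the receiver attributes to the same neighbor.

More is known when senders can be identified. Packet-based MSR clock synchronization is treated in [6]. On complete graphs there are self-stabilizing protocols for $f<N/3$ [7], including ones with frequency correction [8] and with stabilization time linear in $f$ [9]. A worst-case lower bound linear in $f$ appears in [10]. For anonymous pulses on complete graphs, [11] proposes a self-stabilizing scheme for $O(\sqrt N)$ faulty nodes that fire at roughly the normal rate.

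We ask whether anonymous pulses can do all that packets do in this problem. Three obstacles arise:

1) A fast attacker can imitate any pulse train. What the attackers cannot imitate is a near coincidence of $f+1$ pulses.

2) Oscillators with different frequencies do not keep coinciding. Moreover, two coincidences may involve different normal senders, so the time between them certifies no frequency.

3) Phases live on a circle, where local averaging can be trapped in twisted states.

The contributions are as follows. The first two assume exact timing and the known bounds listed in Section III.

1) We build a pulse pattern from which a receiver can extract MSR-type bounds on its neighbors' states without identifying any sender (Lemma 4). It yields global synchronization whenever the normal nodes form an $(f+1)$-robust graph, with a time constant linear in a known bound on $N$ (Theorem 1). This covers every $(2f+1)$-robust network. A second algorithm trades the time bound for bounded state and synchronized firing (Theorem 2).

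2) For safe local protocols, the graph condition is necessary, and the limit on the attackers' firing cannot be removed (Theorem 3). The graph condition is the one that governs real-valued MSR consensus under Byzantine faults [12], [13]. Thus anonymity, heterogeneity and arbitrary phases together cost no extra connectivity.

3) With adversarial delays, attackers on a complete graph can hide all normal pulses in a constant stream. This gives exponential lower bounds on the synchronization time (Theorem 4).

Several ingredients are borrowed. The threshold $f+1$ is classical [14], and it is applied to pulses within a short window in [5]. Our patterns are a scale-invariant relative of optical orthogonal codes [15]. Algorithm 1 is a leaky version of the amortized midpoint method [16]. Algorithm 2 combines the midpoint rule [17] with random retries in the spirit of [18], [7]. Theorem 3 uses indistinguishability as in [19]. An exponential barrier for a class of symmetric asynchronous agreement protocols was proved in [20].

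Sections II and III give the graph notions and the problem. Sections IV and V develop the two algorithms. Section VI proves the limits, and Section VII concludes.

## II. Preliminaries: Network Robustness

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $N$ nodes, and let $d_i$ be the in-degree of node $i$.

**Definition 1** ($r$-robustness [12]). A digraph is $r$-robust if, of any two disjoint nonempty node sets, at least one contains a node with $r$ or more in-neighbors outside that set.

Fix $f$ and a set $\mathcal R\subseteq\mathcal V$. A nonempty set $Q\subseteq\mathcal R$ is *closed* if each of its members has at most $f$ in-neighbors in $\mathcal R\setminus Q$. A set $A\subseteq\mathcal R$ *spreads* if, whenever $A\subseteq I\subsetneq\mathcal R$, some node of $\mathcal R\setminus I$ has at least $f+1$ in-neighbors in $I$.

**Lemma 1.** The subgraph induced by $\mathcal R$ is $(f+1)$-robust if and only if any two closed sets intersect. In that case, for every $A\subseteq\mathcal R$, either $A$ or $\mathcal R\setminus A$ spreads.

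*Proof.* The first claim restates Definition 1. If a set does not spread, then its complement contains a closed set, namely $\mathcal R\setminus I$. This cannot hold for both $A$ and $\mathcal R\setminus A$. ∎

## III. Problem Formulation

The nodes are divided into a set $\mathcal R$ of normal oscillators and a set $\mathcal F$ of misbehaving ones. A normal oscillator $i$ has a natural period $P_i\in[1,\rho]$. The bound $\rho$ may be arbitrarily large, and we take it to be an integer with $\rho\ge2$.

The oscillator has a frequency $\omega_i(t)$ and a phase $\phi_i(t)\in\mathbb R/\mathbb Z$, with $\dot\phi_i=\omega_i$ between updates. It is switched on at an arbitrary time in $[-S,0]$, with an arbitrary phase and with frequency $1/P_i$. It knows neither $S$ nor $P_i$, and it measures elapsed time only in multiples of $P_i$.

A pulse of a normal oscillator reaches all its out-neighbors. A receiver observes only arrival times, with simultaneous pulses counted separately. As in [1], [5], timing is exact and there are no delays, except in Section VI-B. Unlike in [1], a protocol may choose when to fire. Our algorithms fire less than once per period.

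### A. Attack model

**Assumption 1.** Each normal node has at most $f$ in-neighbors in $\mathcal F$. The pulses that a misbehaving node sends along any one edge are more than $\varepsilon$ apart, where $0<\varepsilon\le1$.

The spacing condition is that of [5], and it reflects the finite rate of a channel. Misbehaving nodes may collude and may send different pulses to different neighbors. They know the graph and the whole history of the network up to the present, but not the future random draws of normal nodes.

**Assumption 2.** The subgraph induced by $\mathcal R$ is $(f+1)$-robust.

Under Assumption 1, this holds whenever $\mathcal G$ is $(2f+1)$-robust, as assumed in [1].

Every normal node knows $f$, $\varepsilon$, $\rho$, its own in-degree, and a common bound $D\ge1$ on the in-degrees.

### B. Resilient synchronization

Let $\Omega$ be the smallest interval containing $1/P_i$ for all $i\in\mathcal R$. Let $\delta(t)$ be the largest difference between normal frequencies, and let $\Delta(t)$ be the length of the shortest arc containing all normal phases. Distance on the circle is denoted by $\operatorname{dist}$.

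**Definition 2.** The normal oscillators achieve *global resilient synchronization* if the following hold for all natural periods, switch-on times, initial phases and admissible attacks.

1. *Safety:* $\omega_i(t)\in\Omega$ for all $i\in\mathcal R$ and all $t$.
2. *Synchronization:* almost surely there are $\omega^*$ and $\phi^*$ such that, for all $i\in\mathcal R$,
$$\omega_i(t)\to\omega^*,\qquad \operatorname{dist}\big(\phi_i(t),\ \omega^*t+\phi^*\big)\to0 .$$

## IV. Global Resilient Synchronization of Pulse-Coupled Oscillators

### A. Certified values from anonymous pulses

Set $M=20(f+1)D\rho^3+1$.

**Lemma 2.** There are positive multiples $a_1<\dots<a_M\le4\rho^2M^7$ of $4\rho^2$ such that the ratios $(a_l-a_k)/(a_m-a_k)$, for $k<l<m$, are all distinct.

*Proof.* Choose the integers $a_m/(4\rho^2)$ independently and uniformly from $((m-1)M^6,mM^6]$. Equality of two ratios is a quadratic equation. It is nontrivial because some index occurs in only one of the two triples. By the Schwartz–Zippel bound, it holds with probability at most $2/M^6$. There are at most $M^6/72$ pairs of triples, so some choice avoids all the equations. ∎

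All oscillators use the same $a_1,\dots,a_M$ and the constants
$$n=a_M+8\rho^2,\qquad L=3\rho^2n,\qquad \lambda=\frac{\varepsilon}{8\rho n^2},\qquad \eta=\frac{\lambda}{32\rho^2n^5}.$$

A *word* $x=(s,\sigma,y)$ has a start $s$, a scale $\sigma>0$, and a vector $y\in(-1,1)^4$. To send $x$ is to fire at the times
$$t_m(x)=s+\sigma a_m+\sigma\eta\sum_{\nu=1}^4y_\nu a_m^{\nu+1},\qquad m=1,\dots,M. \tag{1}$$
The word occupies the interval $[s,\ s+(n-4\rho^2)\sigma]$. Since (1) is a polynomial of degree at most five in $a_m$, any six pulses with known indices determine $x$.

In both algorithms, the words of a normal node occupy disjoint intervals and have $\sigma\in[1/\rho,2\rho^2]$. Hence each lasts between $8$ and $L-2$ time units, and
$$|t_m(x)-s-\sigma a_m|\le\lambda/4. \tag{2}$$
In particular, the pulses of a normal node are more than $\rho$ apart.

While sending $x$, node $i$ listens only in the $M$ *windows* $[t_m(x)-\lambda P_i,\ t_m(x)+\lambda P_i]$. A window is shorter than $\varepsilon$, so it contains at most one pulse from each in-neighbor. Let $x'=(s',\sigma',y')$ be a word sent by a normal in-neighbor. We say that $x'$ *meets* $x$ if at least six of its pulses fall in these windows. It *fits* $x$ if its $m$th pulse lies in the $m$th window for every $m$.

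**Lemma 3.** In this setting:

1. At most $4D\rho^3$ words of normal in-neighbors overlap $x$ in time.
2. If $|s'-s|+n|\sigma'-\sigma|\le\lambda/2$, then $x'$ fits $x$.
3. If $x'$ meets $x$, then any pulse of $x'$ in the $m$th window is its $m$th pulse, and $|s'-s|\le1$.

*Proof.* Word durations differ by a factor of at most $2\rho^3$. So each neighbor has at most $2\rho^3+2$ overlapping words, which proves 1. Part 2 follows from (2).

For 3, suppose that pulses $k'<l'<m'$ of $x'$ lie in windows $k<l<m$. By (2),
$$|s'+\sigma'a_{k'}-s-\sigma a_k|\le2\lambda\rho, \tag{3}$$
and likewise for the other two. Put $\xi=\sigma(a_l-a_k)$ and $\zeta=\sigma(a_m-a_k)\ge1$, and define $\xi'<\zeta'$ in the same way from $\sigma',k',l',m'$. Then
$$\left|\frac{\xi}{\zeta}-\frac{\xi'}{\zeta'}\right|\le\frac{|\xi-\xi'|+|\zeta-\zeta'|}{\zeta}\le8\lambda\rho\le\frac1{n^2}.$$
Both ratios are fractions with denominators below $n$, so they are equal. Lemma 2 gives $(k',l',m')=(k,l,m)$. Applying (3) at two indices now gives $|\sigma'-\sigma|\le4\lambda\rho$, and then $|s'-s|\le6\lambda\rho n\le1$. ∎

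The receiver processes its windows as follows. A *track* is a choice of one received pulse from each window. A *bundle* is a set of $f+1$ tracks, no two of which share a pulse. A *reading* of a bundle is a word $x'$ that agrees with one of its tracks in at least six windows, in the sense that $t_m(x')$ is the time of the track's $m$th pulse.

For a real function $v$ of words, define
$$\operatorname{hi}(v)=\max_{\text{bundles}}\ \min_{\text{readings }x'}v(x'),\qquad \operatorname{lo}(v)=\min_{\text{bundles}}\ \max_{\text{readings }x'}v(x').$$
If there is no bundle, set $\operatorname{hi}(v)=-\infty$ and $\operatorname{lo}(v)=+\infty$. These two values replace the trimmed extremes of the MSR algorithm.

**Lemma 4.** Let Assumption 1 hold.

1. Every bundle has a reading that is a word sent by a normal in-neighbor and meeting $x$. Hence $\operatorname{hi}(v)$ is at most the largest value of $v$ on the words that meet $x$, and $\operatorname{lo}(v)$ is at least the smallest.
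2. Suppose that $f+1$ normal in-neighbors send words that fit $x$. If $v\ge c$ on these words, then $\operatorname{hi}(v)\ge c$. If $v\le c$ on them, then $\operatorname{lo}(v)\le c$.

*Proof.* A bundle uses $f+1$ pulses from each window, and at least one of them is normal. So one of its tracks contains at least $M/(f+1)>5\cdot4D\rho^3$ normal pulses. By Lemma 3(1), six of these belong to one word. That word meets $x$, and it is a reading by Lemma 3(3).

For 2, the pulses of the $f+1$ words form a bundle whose only readings are those words. ∎

### B. Design of the resilient algorithm

An oscillator with no word in progress or scheduled is *idle*. Every oscillator is idle when switched on, and both algorithms use the following rule.

**Wake-up rule.** Node $i$ has its own Poisson process of rate $1/(LP_i)$. If it is idle at a point of this process, it starts a word at once, with $\sigma$ uniform on $[P_i/\rho,\ 2\rho P_i]$.

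The random scale lets oscillators of very different frequencies send words that fit one another.

Suppose that a bound $\bar N\ge N$ is known, and put
$$p=\big\lceil192\,nL\rho^3/\lambda^2\big\rceil^{-(f+2)},\qquad B=\frac{8\bar NL}{p},\qquad \beta=\frac1{8B},\qquad \chi(z)=\frac{z}{1+|z|}.$$
Node $i$ stores a frequency interval $[\underline\omega_i,\overline\omega_i]$ and a real clock interval $[\underline\theta_i,\overline\theta_i]$. Initially these are the single points $1/P_i$ and the initial phase, taken in $[0,1)$.

---

**Algorithm 1.** Resilient synchronization by intervals

1. The frequency $\omega_i$ is the midpoint of the frequency interval. Both ends of the clock interval advance at rate $\omega_i$, and $\phi_i$ is its midpoint modulo $1$.
2. On waking at time $s$ with scale $\sigma$, node $i$ sends the word with
$$y=\big(\chi(\sigma\underline\omega_i),\ \chi(\sigma\overline\omega_i),\ \chi(\underline\theta_i),\ \chi(\overline\theta_i)\big),$$
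evaluated at time $s$.
3. At the end $t$ of the word, it assigns to each reading $x'$ the values
$$\underline\omega(x')=\chi^{-1}(y_1')/\sigma',\qquad \underline\theta(x')=\chi^{-1}(y_3')+\omega_i(t^-)(t-s'),$$
and defines $\overline\omega(x')$ and $\overline\theta(x')$ likewise from $y_2'$ and $y_4'$. For each $z\in\{\omega,\theta\}$ it computes
$$U=\max\{\overline z_i,\operatorname{hi}(\overline z)\},\qquad V=\min\{\underline z_i,\operatorname{lo}(\underline z)\},$$
and updates
$$\overline z_i\leftarrow(1-\beta)U+\beta V,\qquad \underline z_i\leftarrow(1-\beta)V+\beta U. \tag{4}$$
It then becomes idle.
4. Every $P_i$ time units, it also applies (4) with $U=\overline z_i$ and $V=\underline z_i$.

---

Each step is unaffected by a change of the origin or unit of time. A node can therefore run it on its own clock, although we analyze it in absolute time.

### C. Performance analysis

We first show that the attackers cannot push the intervals outward.

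**Lemma 5.** Let Assumption 1 hold, let $z\in\{\omega,\theta\}$, and let $t_0\ge0$. Let $\ell(t)$ be an affine function. Suppose that its slope is zero if $z=\omega$, and is at most every normal frequency from time $t_0$ on if $z=\theta$. If all normal $z$-intervals lie above $\ell$ during $[t_0-L,t_0]$, they do so forever after.

The conclusion holds for the whole execution if the slope condition holds throughout and each interval lies above $\ell$ at switch-on. The symmetric statements hold for upper bounds.

*Proof.* Between updates, $\underline z_i-\ell$ does not decrease. Consider an update at time $t$, and suppose the claim holds before it. By Lemma 3(3), a word $x'$ that meets the current word has $s'\in(t-L,t)$. If its sender is $j$, the slope condition gives
$$\underline z(x')-\ell(t)\ge\underline z_j(s')-\ell(s')\ge0 .$$
Lemma 4(1) yields $U\ge V\ge\ell(t)$, and (4) takes convex combinations of $U$ and $V$. ∎

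In particular, all frequency intervals stay in $\Omega$, and all clock intervals stay in $[0,\ 1+S+t]$.

For $k\ge0$, let $[\omega_k^-,\omega_k^+]$ be the smallest interval that contains all normal frequency intervals during $[kB-L,kB]$. Let $\delta_k$ be its length. These intervals are nested by Lemma 5.

Over the same time window, take the highest line of slope $\omega_k^-$ below all normal clock intervals, and the lowest line of slope $\omega_k^+$ above them. Let $X_k$ be the gap between the two lines at time $kB$. Then $\delta_0\le1$ and $X_0\le1+S$. Lemma 5 also gives
$$\delta(t)\le\delta_k,\qquad \Delta(t)\le X_k+B\delta_k\qquad\text{for } kB\le t\le(k+1)B. \tag{5}$$

**Lemma 6.** Let Assumptions 1 and 2 hold, and put $c=1/(512L)$. Conditionally on the history up to time $kB$,
$$\mathbb E\,\delta_{k+1}\le(1-c)\delta_k,\qquad \mathbb E\,X_{k+1}\le(1-c)X_k+B\delta_k .$$

*Proof.* Put $t_0=kB$. For $z=\omega$, let $\ell\equiv\omega_k^-$ and $h\equiv\omega_k^+$. For $z=\theta$, let $\ell$ and $h$ be the lower and upper lines just defined. Write $X=h(t_0)-\ell(t_0)$. All $z$-intervals stay between $\ell$ and $h$.

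Let $A$ be the set of normal nodes with $\overline z_i(t_0)\ge\ell(t_0)+X/2$. The other normal nodes have $\underline z_i(t_0)\le h(t_0)-X/2$. By Lemma 1, one of the two sets spreads. The cases are symmetric, so suppose that $A$ spreads.

*Step 1: all nodes are reached.* Call the nodes of $A$ *informed*, and divide the time after $t_0$ into blocks of length $2L$. At the start $t$ of a block, if some node is uninformed, choose an uninformed node $i$ together with $f+1$ informed in-neighbors.

Consider the event that each of these $f+2$ nodes has no Poisson point in $(t,t+L]$, and then wakes within time $\lambda/4$ with $\sigma\in[1,\ 1+\lambda/(4n)]$. Any word in progress at time $t$ ends before $t+L$. So for one node the conditional probability is at least
$$e^{-1}\cdot\frac{\lambda}{8L\rho}\cdot\frac{\lambda}{8n\rho^2}\ge\frac{\lambda^2}{192\,nL\rho^3}.$$
The draws are independent, so the event has conditional probability at least $p$, whatever the attackers do.

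On this event, the $f+1$ words fit the word of $i$ by Lemma 3(2), and all end within the block. We declare $i$ informed at the end of its word. The expected number of blocks needed to inform every node is at most $N/p$. By Markov's inequality, all nodes are informed by time $t_0+B/2$ with probability at least $1/2$.

*Step 2: informed nodes keep a high upper end.* We claim that an informed node satisfies
$$\overline z_i(t)-\ell(t)\ge(1-\beta)^{2(t-t_0)+2}\,X/2. \tag{6}$$
The left side does not decrease between updates. An update makes it at least $(1-\beta)(U-\ell)$, because $V\ge\ell$. A node makes at most $2r+2$ updates in any closed time interval of length $r$. This proves (6) for the nodes of $A$.

Suppose that $i$ becomes informed at time $t_1$. The $f+1$ fitting words started before $t_1-1$, and their senders satisfied (6). Lemma 4(2) therefore gives $U-\ell(t_1)\ge(1-\beta)^{2(t_1-t_0)}X/2$. Counting the updates in $[t_1,t]$ proves (6) for $i$.

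Since $\beta(2B+2)\le1/2$, the right side of (6) is at least $X/4$ up to time $t_0+B$.

*Step 3: the lower ends rise.* Suppose that all nodes are informed by time $t_0+B/2$, and consider one of the remaining $B/(4L)$ blocks. Suppose also that $\underline z_i-\ell\ge\mu$ for all normal $i$ during the $L$ time units before this block.

By Lemma 5 and its proof, every later update has $V\ge\ell+\mu$. By Step 2, every update in the block has $U\ge\ell+X/4$. Each node updates within the first $\rho<L$ time units of the block. So throughout its second half,
$$\underline z_i-\ell\ge(1-\beta)\mu+\beta X/4 .$$
Iterating from $\mu=0$ shows that, during $[t_0+B-L,\ t_0+B]$,
$$\underline z_i-\ell\ge\big(1-(1-\beta)^{B/(4L)}\big)\frac X4\ge\big(1-e^{-1/(32L)}\big)\frac X4\ge\frac{X}{256L}=2cX .$$

For $z=\omega$, this proves the first inequality. For $z=\theta$, the new lower line has a slope at least that of $\ell$. Increasing the slope of a line while fixing its value at $t_0+B$ lowers it on the preceding window, so it remains a lower bound there. The upper line is treated symmetrically. Hence $X_{k+1}\le X_k+B\delta_k$ always, and this bound improves by $2cX_k$ with probability at least $1/2$. ∎

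We can now state the main result.

**Theorem 1.** Suppose that Assumption 1 holds, timing is exact, and the normal nodes run Algorithm 1 with $\bar N\ge N$. Then safety holds on every digraph. If Assumption 2 also holds, they achieve global resilient synchronization, and for all $t\ge0$,
$$\mathbb E\,\delta(t)\le2e^{-t/\tau},\qquad \mathbb E\,\Delta(t)\le2(1+S+2\tau)\,e^{-t/\tau}.$$
Here
$$\tau=1024\,LB\le\bar N\,(C/\varepsilon)^{2f+4},$$
and $C$ is bounded by a polynomial in $f$, $D$ and $\rho$.

*Proof.* Safety follows from Lemma 5. Lemma 6 gives $\mathbb E\,\delta_k\le(1-c)^k$ and
$$\mathbb E\,(X_k+B\delta_k)\le(1-c)^k\big(1+S+2(k+1)B\big)\le(1+S+4B/c)\,e^{-ck/2}.$$
Since $\tau=2B/c$, the two stated bounds follow from (5). The estimate for $\tau$ follows from Lemma 2 and the definition of $p$.

The expectations above are summable, so $\sum_k(X_k+\delta_k)<\infty$ almost surely. The nested frequency intervals then shrink to a point $\omega^*\in\Omega$.

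Let $I_k$ be the interval between the two clock lines at time $kB$, translated by $-\omega^*kB$. It has length $X_k$. Its $B\delta_k$-neighborhood contains $I_{k+1}$, and also every normal clock value minus $\omega^*t$ for $kB\le t\le(k+1)B$. Thus the intervals $I_k$ converge to a point $\phi^*$, as Definition 2 requires. ∎

**Remark 1.** For fixed $f,D,\rho,\varepsilon$ and $\bar N=O(N)$, the expected errors fall below $\gamma\in(0,1)$ in time $O\big(N\log((N+S)/\gamma)\big)$. This applies, for example, to the ring in which each node hears its $4f+1$ predecessors, which is $(2f+1)$-robust at every size [21]. The constant $C$ and the cost of enumerating bundles are large, and no attempt is made to optimize them.

## V. Resilient Synchronization with Bounded State

Algorithm 1 encodes unbounded clock values in pulse times, and it keeps firing at random instants after the phases agree. This section removes both features, together with the need for $\bar N$.

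Node $i$ now stores a period $T_i=1/\omega_i$, initially $P_i$. Its words have $y=(\chi(T_i/\sigma-1),0,0,0)$. From any word we can read its start $s(x)$ and its period $T(x)=\sigma(1+\chi^{-1}(y_1))$.

The *mismatch* $w_i$ of a word $x$ of node $i$ is the least $w\in[0,1]$ such that, for every $m$, at least $d_i-f$ pulses arrive within $w\lambda P_i$ of $t_m(x)$. If there is no such $w$, then $w_i=1$.

---

**Algorithm 2.** Resilient synchronization by random restarts

1. The phase $\phi_i$ advances at rate $1/T_i$ and is set to $0$ at the start of each word. An idle node follows the wake-up rule.
2. At the end of a word $x=(s,\sigma,y)$, node $i$ computes, for each of the functions $v=s(\cdot)$ and $v=T(\cdot)$,
$$\hat v=\tfrac12\big(\max\{v(x),\operatorname{hi}(v)\}+\min\{v(x),\operatorname{lo}(v)\}\big), \tag{7}$$
and sets $T_i\leftarrow\hat T$.
3. It draws a number uniformly from $[0,1]$. If the number is below $w_i$, it becomes idle. Otherwise it schedules its next word with start $\hat s+n\sigma$ and scale $\hat T$.

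---

By Lemma 4(1), $\hat v$ lies in the range of $v$ over $x$ and the words that meet $x$. By induction, all periods stay in the range of the natural periods, so safety holds and all scales are admissible. Likewise, the smallest interval $J(t)$ containing all normal periods during $[t-L,t]$ can only shrink for $t\ge0$. Lemma 3(3) gives $|\hat s-s|\le1/2$, so successive words are disjoint.

Write $\|x-x'\|$ for the largest difference between the starts, scales and periods of two normal words.

**Lemma 7.** Under Assumption 1, there is a constant $\Gamma=\Gamma(f,D,\rho,\varepsilon)\ge1$ with the following property. If a word $x$ of node $i$ has mismatch at most $w<1$, then all but at most $f$ normal in-neighbors of $i$ send a word $x'$ with $\|x'-x\|\le\Gamma w$.

*Proof.* Shrink each window by the factor $w$ about its center. Call a normal word *close* if it has pulses in six of the shrunken windows. By Lemma 3(3), these pulses have the same indices as their windows. Interpolation is linear, and $(s,\sigma,T)$ is a Lipschitz function of the coefficients of (1) on the range used by normal nodes. So a close word satisfies $\|x'-x\|\le\Gamma w$.

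The other normal words touch at most $5\cdot4D\rho^3<M$ shrunken windows. Take a shrunken window that they do not touch. It contains pulses from at least $d_i-f$ different in-neighbors, and each normal one among them sent a close word. ∎

A *round* consists of one word from each normal node. It is *$\kappa$-aligned* if its starts differ by at most $\kappa$ and its scales differ by at most $\kappa$.

**Lemma 8.** Let Assumptions 1 and 2 hold, let $0<\kappa\le1$, and put $B'=8L(N+1)$. There is $p_\kappa>0$ such that, given any history up to any time $t_0\ge0$, a $\kappa$-aligned round takes place within $(t_0,t_0+B']$ with probability at least $p_\kappa$.

*Proof.* Put $r=\kappa/(4n+4)$ and $w=r/(N\Gamma)$. With probability at least $w^{NB'}$, the next $B'$ numbers drawn in Step 3 by each normal node are all below $w$. Fix such numbers and the attackers' randomness.

Consider the execution in which no Poisson point occurs after $t_0$. Each node becomes idle at most once. So $[t_0,t_0+B']$ contains an interval $I=[t_1,t_1+8L]$ in whose interior no node becomes idle. Let $A$ be the set of nodes that are not idle there. Every word that ends inside $I$ has mismatch at most $w$.

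Suppose first that $A\ne\varnothing$. The *frame* of a word runs from its start to the start of the same node's next word. Its length is within $1/2$ of $n\sigma$. Pick a word $x=(s,\sigma,y)$ with $s\in[t_1+3L,\ t_1+4L]$, and put $t_2=s+n\sigma/2$. For each $i\in A$, let $x_i$ be the word whose frame contains $t_2$. We claim that
$$\|x_i-x\|\le2r\qquad\text{for all } i\in A. \tag{8}$$

Starting from $x_i$, repeatedly add the words supplied by Lemma 7. Up to $N+1$ words found in this way lie within $N\Gamma w=r$ of $x_i$, and hence inside $I$. No two of them have the same sender, since the starts of one node are at least $8$ apart. So the process stops with at most $N$ words, and their senders form a closed set.

By Lemma 1, the closed sets obtained from $x$ and from $x_i$ share a node. This node sends a word $x'$ within $r$ of $x$ and a word $x''$ within $r$ of $x_i$. Words within $r$ of each other have frame endpoints within $2$ of each other. Since $n\sigma\ge12$, the frame of $x'$ contains $[t_2-3,\ t_2+3]$, and the frame of $x''$ intersects this interval. Thus $x'=x''$, which proves (8).

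By Lemma 3(3), any word that meets some $x_i$ is one of the $x_j$. So (7) and (8) show that the next words of the nodes in $A$ start within $2(n+1)r=\kappa/2$ of $t^\star=s+n\sigma$. Their scales are within $\kappa/2$ of $\sigma^\star=T(x)$. All these words are scheduled before $t^\star$. If instead $A=\varnothing$, put $t^\star=t_1+L$ and $\sigma^\star=1$.

The set $A$ and the numbers $t^\star,\sigma^\star$ do not depend on the Poisson processes after $t_0$. Now require that no Poisson point occurs in $(t_0,t^\star]$. Require also that each normal node outside $A$ wakes in $(t^\star,\ t^\star+\kappa/2]$ with a scale in $[\sigma^\star,\ \sigma^\star+\kappa/2]\subseteq[1,2\rho]$. The probability of this event has a positive lower bound independent of the history. On it, the true execution agrees with the one above until $t^\star$, and the required round follows. ∎

**Theorem 2.** Suppose that Assumption 1 holds, timing is exact, and the normal nodes run Algorithm 2. Then safety holds on every digraph. If Assumption 2 also holds, they achieve global resilient synchronization. Almost surely, there is a time after which no normal node is idle. From then on, the differences between their periods, their phases and their corresponding firing times decay exponentially.

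*Proof.* Safety was shown above.

*Periods.* Take $\kappa\le\lambda/(2n+2)$, so that the words of a $\kappa$-aligned round fit one another. Let $J(t_0)=[a,a+X]$. By Lemma 1 and symmetry, we may assume that the set of nodes with $T_i(t_0)\ge a+X/2$ spreads. Call these nodes informed.

In each aligned round, as long as some node is uninformed, one such node has $f+1$ informed in-neighbors. Declare it informed at its update. By (7) and Lemma 4, after $k$ updates in the whole network since $t_0$, every informed node has $T_i\ge a+2^{-k-1}X$.

With probability at least $p_\kappa^N$, there are $N$ successive aligned rounds by time $t_0+NB'$, and all nodes are informed. The number of updates up to time $t_0+NB'+L$ is at most a constant $K$. On this event the length of $J$ shrinks by the factor $1-2^{-K-1}$. Since this holds for every $t_0$ and every history, $|J(t)|\to0$ almost surely.

*Capture.* Suppose that $|J(t)|\le\kappa$ and that a $\kappa$-aligned round begins after $t$. Call it round $0$. While no node becomes idle, the subsequent words form rounds $1,2,\dots$. As long as the words of each round fit one another, Lemma 3(3) shows that they are met only by words of the same round.

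The preceding argument then informs one node per round, and each round at most halves the margin. With $q=1-2^{-N-1}$, the spreads of the periods and of the scales in round $k$ are therefore at most $\kappa q^{\lfloor k/N\rfloor}$.

The starts obey the same rule (7), followed by the addition of $n\sigma$. Apply the same argument to them, advancing the lower bound by $n\min\sigma$ and the upper bound by $n\max\sigma$ in each round. Their spread $Y_k$ satisfies
$$Y_{k+1}\le Y_k+n\kappa q^{\lfloor k/N\rfloor},\qquad Y_{k+N}\le qY_k+nN\kappa q^{\lfloor k/N\rfloor}.$$
Hence corresponding pulses in round $k$ differ by at most $C'\kappa(k+1)q^{k/N}$, where $C'$ does not depend on $\kappa$ or $k$. Choose $\kappa$ so small that
$$\frac{NC'\kappa}{\lambda}\sum_{k\ge0}(k+1)q^{k/N}\le\frac12 .$$
By induction, the words of every round fit one another. Node $i$ has at least $d_i-f$ normal in-neighbors, so its mismatch in round $k$ is at most $C'\kappa(k+1)q^{k/N}/\lambda$. By a union bound, with conditional probability at least $1/2$ no node ever becomes idle again.

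*Conclusion.* Let $E$ be the event that such a permanent capture occurs. By Lemma 8, its conditional probability given the history up to $t$ is at least $p_\kappa/2$ once $|J(t)|\le\kappa$. By Lévy's zero–one law, this conditional probability tends to the indicator of $E$. Hence $\mathbb P(E)=1$.

On $E$, the periods converge exponentially to a common $T^*$. The starts in round $k$, minus $knT^*$, converge exponentially to a common limit. Since $n$ is an integer, the phases satisfy Definition 2. ∎

In the limit $y\to0$, so the normal oscillators fire together at phase $0$, in a fixed subset of their cycles. The price is speed: the proof gives no polynomial bound on the time to capture.

## VI. Limits of Resilient Synchronization

Throughout this section, protocols may use private randomness, and normal nodes also keep their pulses more than $\varepsilon$ apart.

### A. Necessity of the assumptions

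A protocol is *local* if a node's rule depends only on its in-degree and the parameters $f,\varepsilon,\rho,D,\bar N$. It is *safe* if safety holds under Assumption 1 on every digraph consistent with these parameters. Algorithms 1 and 2 are local and safe.

**Theorem 3.** Consider any safe local protocol.

1. If $(\mathcal G,\mathcal F)$ has at most $f$ misbehaving in-neighbors per normal node but violates Assumption 2, then some natural periods and some admissible attack prevent synchronization.
2. If a misbehaving node may send pulses with no spacing limit, including simultaneous ones, then one such node can prevent synchronization on any complete graph with at least two normal nodes.

*Proof.* 1) By Lemma 1, there are disjoint closed sets $Q_1$ and $Q_2$. Give their nodes the natural periods $1$ and $\rho$, respectively. Toward $Q_1$, let each misbehaving node act as a normal oscillator of period $1$ with no in-neighbors. Toward $Q_2$, let it act as such an oscillator of period $\rho$.

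Form a second network by deleting all edges into $\mathcal F$. Declare $Q_1\cup\mathcal F$ normal with period $1$, and let the nodes of $\mathcal R\setminus Q_1$ misbehave by simulating their behavior in the first network. Assumption 1 holds because $Q_1$ is closed.

The executions of $Q_1$ in the two networks have the same law. Safety in the second network forces the frequencies in $Q_1$ to remain $1$. In the same way, those in $Q_2$ remain $1/\rho$.

2) Take two copies of each normal node, with periods $1$ and $\rho$. Let each copy run the rule for in-degree $N-1$ while hearing both copies of every other normal node.

Selecting one copy of each node gives an execution on the original graph, in which the attacker supplies the pulses of the unselected copies. Suppose that the protocol meets Definition 2 against such an attacker. Selecting all copies of one period shows, by safety, that no copy changes its frequency. A mixed selection then never synchronizes. So the attacker defeats global resilient synchronization, either by violating safety or by keeping the frequencies apart. ∎

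### B. The cost of anonymity under delays

Let $\mathcal G$ be complete, with exactly $f$ misbehaving nodes and at least two normal nodes, all of natural period $1$. Suppose that the adversary may also delay each pulse by up to $u$, where $0<u\le\varepsilon\le1/10$. Put
$$b=\left\lfloor\frac{fu}{2\varepsilon}\right\rfloor .$$
Nodes may now know the graph and run different rules. Pulses remain anonymous.

We use a weak notion of success. The network is *locked at time $t$* if, for some $\omega\in[1/\rho,1]$ and some $\psi$,
$$\operatorname{dist}\big(\phi_i(t'),\ \omega t'+\psi\big)<\frac1{10\rho}\qquad\text{for all } i\in\mathcal R,\ t'\in[t,t+1].$$

**Theorem 4.** In this setting, let $t\ge0$.

1. Suppose that the pulses of each normal node are at least $1$ apart, and that
$$t+4\le\frac u4\left(\frac{f}{4eN\varepsilon}\right)^{fu/(2\varepsilon)}.$$
Then for some switch-on times in $[-2,0]$ and some attack, the network is locked at $t$ with probability at most $3/4$.
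2. Suppose that all normal nodes run the same deterministic rule, with pulses at least $1$ apart, and that $N\le b\lfloor1/u\rfloor$. Then for some switch-on times and some attack, the network is never locked.
3. Let the protocol be arbitrary, and allow each normal node to start at time $0$ in any state that it can reach under some input. If $b\ge16$ and
$$t+2\le\frac u8\exp\left(\frac{b^2}{8N}\right),$$
then for some initial states and some attack, the network is locked at $t$ with probability at most $3/4$.

*Proof.* Divide time into slots $[(k-1)u,ku)$. The adversary delivers every normal pulse at the end of its slot. It forms $\lfloor\varepsilon/u\rfloor+1\le2\varepsilon/u$ disjoint groups of $b$ attackers and uses them in rotation. This lets it add between $0$ and $b$ pulses at each receiver at the end of every slot, in accordance with Assumption 1.

The adversary tries to make node $i$ receive exactly $c_i$ pulses at the end of every slot, for constants $c_i$ chosen below. In the *ideal* execution, each node is simply fed this constant input, so the nodes evolve independently. The real execution agrees with the ideal one until the required padding first leaves $[0,b]$.

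Let $g\in[0.4,0.5]$ be a multiple of $u$, and let nodes $1$ and $2$ be normal. Compare an ideal execution with the one in which the trajectory of node $2$ is advanced by $g$. The two cannot both be locked at $t$. Indeed, the first would put $\phi_2(t+g)$ within $0.2/\rho$ of $\phi_1(t)+\omega g$, and the second would put it within $0.2/\rho$ of $\phi_1(t)$. Both bounds are strict, which contradicts $\omega g\in[0.4/\rho,\ 0.5]$.

In parts 1 and 3 we choose between these two versions by a fair coin. It then suffices to show that the padding fails by time $t+1$ with probability at most $1/4$. Averaging yields a fixed initial condition with the stated bound.

1) Take $c_i=b$ and $K=\lfloor1/u\rfloor$. Switch node $i$ on at time $-v_iu$, with the $v_i$ independent and uniform on $\{0,\dots,K-1\}$. A node fires at most once in any $K$ consecutive slots. So in the ideal execution it fires in a given slot with probability at most $1/K\le2u$.

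The padding fails only if more than $b$ nodes fire in one slot. The hypothesis implies $4eN\varepsilon<f$, so this has probability at most
$$\binom N{b+1}(2u)^{b+1}\le\left(\frac{2eNu}{b+1}\right)^{b+1}\le\left(\frac{4eN\varepsilon}{f}\right)^{fu/(2\varepsilon)}.$$
At most $(t+4)/u$ slots are involved, and a union bound proves the claim.

2) Take $c_i=b$ and equal initial phases. Assign at most $b$ nodes to each of the same $K$ switch-on times, with node $1$ at $0$ and node $2$ at $-g$. All ideal trajectories are translates of one trajectory. Nodes with different switch-on times therefore never fire in the same slot, and the padding never fails. We have $\phi_2(t)=\phi_1(t+g)$ for all $t\ge0$, which rules out locking.

3) Here the levels $c_i$ must match the protocol's own response. Let $Z=\lfloor(t+2)/u\rfloor$ and $K=NZ$. Let $\pi_i(c)$ be the expected fraction of its first $K$ slots in which node $i$ fires under the constant input $c$. A node fires at most once per slot, since $u\le\varepsilon$.

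Raise the levels from all $0$ to all $N+b$, one unit and one node at a time, in cyclic order. Consider
$$\Psi=\sum_{i\in\mathcal R}\pi_i(c_i)+\frac b2-\min_ic_i .$$
This quantity starts positive, ends negative, and changes by at most $2$ per step. So we can fix levels that differ by at most $1$ and satisfy $|\Psi|\le1$.

Start node $i$ in the state it reaches after $v_i$ slots of input $c_i$, with the $v_i$ independent and uniform on $\{0,\dots,K-1\}$. In any slot up to time $t+1$, its ideal firing probability is an average over $K$ consecutive slots shifted by at most $Z$, even after the advance by $g$. This probability is therefore within $Z/K=1/N$ of $\pi_i(c_i)$.

Let $W_i$ indicate that node $i$ fires in the slot, and let $W=\sum_iW_i$. The required padding at node $i$ is $c_i-W+W_i$. By the choices above, it differs from $b/2+\mathbb EW-W$ by at most $4$. Since $b\ge16$, it lies in $[0,b]$ for all $i$ whenever $|W-\mathbb EW|\le b/4$.

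The indicators are independent, so Hoeffding's inequality gives
$$\mathbb P\big(|W-\mathbb EW|>b/4\big)\le2\exp\big(-b^2/(8N)\big).$$
A union bound over at most $Z$ slots completes the proof. ∎

**Remark 2.** Suppose that $u/\varepsilon$ is fixed and $1/u$ is at most polynomial in $N$. Part 3 shows that self-stabilization in polynomial expected time requires $f=O(\sqrt{N\log N})$. With messages from identified senders, linear time is possible for all $f<N/3$ [9]. Theorem 4 relies on delays, so it does not show that the dependence on $f$ in Theorem 1 is optimal under exact timing.

## VII. Conclusion

Under exact timing, known parameter bounds and a minimum spacing of attack pulses, heterogeneous oscillators coupled by anonymous pulses can synchronize globally whenever the normal nodes form an $(f+1)$-robust graph. For safe local protocols, this condition is also necessary. One algorithm has a time constant linear in a known bound on the network size. The other uses bounded state and synchronizes the pulses themselves. With adversarial delays, anonymity can force exponentially long transients.

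Two questions remain open. The first is whether bounded state and polynomial time can be achieved together. The second is how much delay a globally convergent protocol can tolerate on sparse graphs.
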